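# A curvature threshold for the null steps of the multiobjective double bundle method

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiobjective double bundle method works with a difference of two cutting plane models of an improvement function. The second DC component $H_2$ of this function is the sum of the second components of all objectives and constraints. We ask how much curvature $H_2$ may have before the number of consecutive null steps starts to depend on the number of variables. We assume that the first bundle is not reduced during the null steps, and we fix the ratio $\rho=tK/\delta$ formed from the proximity parameter, a bound on the subgradients and the stopping tolerance.

If $\nabla H_2$ is $L$-Lipschitz and $tL\le 1$, the number of null steps has a bound independent of the dimension. This bound is polynomial in $\rho$ when the second bundle has a fixed size. For quadratic components with total Hessian $Q$ and any $\mu<1<\kappa$, the number of null steps is at most exponential in the number of eigenvalues of $tQ$ above $\mu$. It can be exponential in the number of eigenvalues above $\kappa$, if $t$ is constant and $\rho$ is large enough in terms of $\kappa$ and $t\|Q\|$. The upper bound extends to piecewise smooth components. The lower bound holds for convex objectives and constraints that are nowhere active.

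**Keywords:** Multiobjective optimization, DC programming, Bundle methods, Null steps, Worst-case complexity

## 1 Introduction

A bundle method rejects a trial point when its model has predicted too large a decrease. It then improves the model and tries again. The number of these null steps is the price of one iteration. For a difference of two convex (DC) functions, one can keep a separate bundle for each component and minimize the resulting nonconvex model globally. This approach was developed by Joki et al. [6, 7], and related models are studied in [13].

Montonen and Joki [12] extended the approach to constrained multiobjective problems. Their method, MDBDC, applies it to an improvement function whose second component $H_2$ is the sum of the second components of all objectives and constraints, active or not. They note that one objective can hide the others in this decomposition, and they rescale the objectives by the size of their values. This suggests a question: *how large may the sum $H_2$ be, and in what sense, before it slows the method down?*

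The number of null steps is shown in [12] to be finite by a compactness argument. Made quantitative, that argument gives a packing bound exponential in the dimension. Packing bounds for cutting plane refinement also appear in global DC optimization [15]. Dimension-free bounds are known for convex bundle methods [2, 9], and for weakly convex problems when the model is convexified [11]. Some DC methods refine only the first component during null steps [3, 8].

The convex analysis relies on the optimal value of the model problem increasing at every null step. In MDBDC a new cut of $H_2$ can lower this value, and the model problem is in general nonconvex even when $H_2$ is smooth and almost flat. We know of no dimension-free bound for this situation.

We answer the question in terms of the proximity parameter $t$. All bounds concern one main iteration, during which the first bundle is not reduced. They depend on the descent parameter, the size of the second bundle and the ratio $\rho$ defined in (3).

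- If $\nabla H_2$ is $L$-Lipschitz and $tL\le1$, the number of null steps is bounded independently of the dimension (Theorem 3.2).
- Suppose that $H_2$ has $P$ smooth pieces of curvature at most $\mu/t$, where $\mu<1$, plus an arbitrary convex function of $\nu$ linear forms. If gradients of active pieces are used, the bound is polynomial in $P$, exponential in $\nu$, and independent of the dimension (Theorem 3.4).
- For *any* prescribed quadratic second components, $\nu$ directions of curvature above $\kappa/t$, where $\kappa>1$, allow $e^{c\nu}$ null steps. This holds for constant $t$ and sufficiently large $\nu$ and $\rho$ (Theorem 4.1).

Thus the threshold is exactly $tL=1$. Above it, apart from curvatures close to $1/t$, the relevant dimension is the number of negative directions of $\|x\|^2/(2t)-H_2(x)$. A similar dependence on the number of negative eigenvalues is known in indefinite quadratic programming [16], for an algorithm that uses the eigenspace explicitly. MDBDC has no such information.

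The main idea is to arrange the null steps in a forest, where the parent of a step is the cut of $H_2$ that produced it. Below the threshold we bound the depth of this forest. For this we combine the three-point identity of [1] with a grouping of iterations like that used for level methods [10]. Above the threshold we compare two families of paths with almost the same mean, found by a version of James's tree argument [5]. The lower bound uses many well-separated points on a sphere, as does the classical example for Kelley's method [14, Section 3.3].

Section 2 describes the null step loop. The upper bounds are proved in Section 3. Section 4 contains the lower bound and the consequences for scaling, and Section 5 concludes.

## 2 Preliminaries

Consider the problem
$$\min\ f_1(x),\dots,f_k(x)\quad\text{subject to}\quad g_l(x)\le0,\ \ l=1,\dots,m,$$
where $f_i=p_i-q_i$ and $g_l=r_l-s_l$, and all components are finite convex functions on $\mathbb R^n$. We place the current feasible iteration point at the origin. The improvement function is
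$$H(x)=\max_{i,l}\{f_i(x)-f_i(0),\,g_l(x)\},$$
so that $H(0)=0$. The decomposition $H=H_1-H_2$ used in [12] is
$$H_2=\sum_iq_i+\sum_ls_l,\qquad H_1=\max_{i,l}\{A_i,B_l\},\tag{1}$$
where $A_i=f_i-f_i(0)+H_2$ and $B_l=g_l+H_2$ are convex.

A *cut* of a convex function at $y$ is an affine minorant that is exact at $y$. Its *slope* is a subgradient. The first bundle consists of cuts of the functions $A_i$ and $B_l$, and the second bundle of cuts of $H_2$. Their maxima at pass $j$ are denoted by $\hat H_1^j$ and $\hat H_2^j$, and $\hat H^j=\hat H^j_1-\hat H^j_2$.

**Algorithm 1** (Null step loop)

*Data:* A tolerance $\delta>0$, a descent parameter $m_2\in(0,1)$, a proximity parameter $t_1>0$, and finite bundles containing cuts of all $A_i$, $B_l$ and $H_2$ at the origin. Set $j=1$.

*Step 1. (Trial point)* Find a global minimizer $y_j$ of
$$\hat H^j(y)+\frac{1}{2t_j}\|y\|^2.\tag{2}$$

*Step 2. (Exit)* If $\|y_j\|<\delta$ or $H(y_j)\le m_2\hat H^j(y_j)$, then EXIT.

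*Step 3. (Null step)* Add cuts of all $A_i$ and $B_l$ at $y_j$ to the first bundle. Add a cut $T_j$ of $H_2$ at $y_j$, with slope $\xi_j$, to the second bundle. Any cuts of the second bundle, other than $T_j$ and the cut at the origin, may be discarded permanently. Choose $t_{j+1}\in(0,t_j]$, increase $j$ by one and go to Step 1.

This is the main iteration of MDBDC [12, Algorithm 3] with a general rule for decreasing the proximity parameter. MDBDC has two more exit tests, which can only end the loop earlier. It also has passes that merely decrease the proximity parameter, and we do not count them as null steps. The termination proof in [12] likewise keeps the cuts of the first bundle.

A *run* of length $N$ consists of the null steps $1,\dots,N$, and need not end with an exit. We denote the initial size of the second bundle by $w_0$, and we measure a run by numbers $t,K>0$ satisfying

**A1:** We have $t_1\le t$, and every cut that belongs to a bundle during the run has a slope of norm at most $K$.

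Under the level set assumption of [12], such a $K$ is provided by [12, Lemma 3.8]. We put
$$\rho=\frac{tK}{\delta},\qquad \sigma=\frac{1-m_2}{4\rho^2},\qquad b=\frac5{\sigma^2}.\tag{3}$$

If $H_2$ is differentiable, let $D(z,y)=H_2(z)-H_2(y)-\nabla H_2(y)^T(z-y)$. If $\nabla H_2$ is $L$-Lipschitz on $\mathbb R^n$, then [14, Theorem 2.1.5]
$$\frac1{2L}\|\nabla H_2(z)-\nabla H_2(y)\|^2\le D(z,y)\le\frac L2\|z-y\|^2.\tag{4}$$

## 3 Upper bounds for the number of null steps

In the proofs of this section we replace every function $F$ by $x\mapsto F(tKx)/(tK^2)$. We also subtract the constant $H_1(0)=H_2(0)$ from both components. In these *normalized units* we have $t=K=1$, $\delta=1/\rho$ and $H_1(0)=H_2(0)=0$. A Lipschitz constant $L$ of a gradient becomes $tL$.

### 3.1 The forest of null steps

For each null step $j$, choose a cut of the second bundle that attains $\hat H_2^j(y_j)$. We call it the *parent* of $j$ and denote its slope by $\xi_{\pi(j)}$. Identifying step $j$ with its cut $T_j$, we obtain a forest whose roots are the $w_0$ initial cuts. A *path* is a sequence of null steps, each of which is the parent of the next.

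The functions
$$\psi_j(y)=\hat H_1^j(y)+\frac1{2t_j}\|y\|^2$$
are strongly convex with modulus $1$, vanish at the origin, and satisfy $\psi_1\le\psi_2\le\cdots$. Replacing $\hat H^j_2$ by the parent of $j$ can only increase (2), and leaves its value at $y_j$ unchanged. Hence $y_j$ minimizes $\psi_j(y)-\xi_{\pi(j)}^Ty$, and
$$\psi_j(z)\ge\psi_j(y_j)+\xi_{\pi(j)}^T(z-y_j)+\tfrac12\|z-y_j\|^2\quad\text{for all }z.\tag{5}$$
Comparison with the origin also shows that the optimal value of (2) is nonpositive.

**Lemma 3.1.** *Let **A1** hold. In normalized units, every run has the following properties.*

*(i) $\|y_j\|\le2$, $\ -\frac12\le\psi_j(y_j)\le2$, and $-2\le\psi_j(y_j)-\xi_{\pi(j)}^Ty_j\le0$.*

*(ii) $\|y_i-y_j\|>\sigma$ for $i\ne j$.*

*(iii) Every cut is the parent of at most $b$ null steps.*

*Proof.* (i) The optimality condition gives $y_j=t_j(\xi_{\pi(j)}-\zeta)$ for some $\zeta\in\partial\hat H_1^j(y_j)$, so $\|y_j\|\le2$. The upper bounds follow from (5) with $z=0$. The lower bounds follow from $\psi_j(y)\ge-\|y\|+\frac12\|y\|^2$. In particular, a null step is possible only if $\rho\ge\frac12$, so we may assume that $\sigma<1$.

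(ii) Let $i<j$. We have $\hat H^j(y_j)\le-\delta^2/2$ and $\hat H_2^j\le H_2$. Since the descent test fails,
$$H_1(y_j)-\hat H_1^j(y_j)\ge H(y_j)-\hat H^j(y_j)>(1-m_2)\delta^2/2=2\sigma.$$
One of the cuts added at $y_i$ is a cut of $H_1$. Let $\zeta_i$ be its slope, and define $\zeta_j$ likewise. The left-hand side above is at most
$$H_1(y_j)-H_1(y_i)-\zeta_i^T(y_j-y_i)\le(\zeta_j-\zeta_i)^T(y_j-y_i)\le2\|y_j-y_i\|.$$

(iii) If $i<j$ have the same parent, with slope $\xi$, then (5) and (ii) give
$$\psi_j(y_j)-\xi^Ty_j\ge\psi_i(y_j)-\xi^Ty_j\ge\psi_i(y_i)-\xi^Ty_i+\sigma^2/2.$$
By (i), there are at most $1+4/\sigma^2\le b$ such steps. □

Parts (i) and (ii) give the packing bound $N\le(1+4/\sigma)^n$. We now remove $n$ from it.

### 3.2 Curvature below the threshold

**Theorem 3.2.** *Let **A1** hold, and let $\nabla H_2$ be $L$-Lipschitz with $tL\le1$. Put $\ell_0=(130/\sigma^2)^2$. The length $N$ of a run satisfies the following bounds.*

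*(i) $N\le2w_0b^{\ell_0}$.*

*(ii) If the second bundle has at most $w$ cuts at every pass, then $N\le(7/\sigma)^{6w}$.*

*(iii) If $tL\le1/5$, then $N\le226/\sigma^2$, whatever the size of the second bundle.*

*Proof.* We first show that a path has at most $\ell_0$ steps. Let $j_0,\dots,j_\ell$ be a path with $\ell=M^2$ for an integer $M\ge1$. Write
$$z_i=y_{j_i},\qquad \Phi_i=\psi_{j_i}-H_2,\qquad\varphi_i=\Phi_i(z_i),\qquad D_i=D(z_i,z_{i-1}).$$
The number $\varphi_i$ is at most the optimal value of (2). Also $H_2(z_i)\le\xi_{j_i}^Tz_i\le\|z_i\|$, so $\varphi_i\ge-2\|z_i\|+\frac12\|z_i\|^2$. Thus $\varphi_i\in[-2,0]$. For $i\ge1$, inequality (5) reads
$$\Phi_i(z)+D(z,z_{i-1})\ge\varphi_i+D_i+\tfrac12\|z-z_i\|^2.\tag{6}$$

The numbers $\varphi_i^*=\min_{i'\ge i}\varphi_{i'}$ are nondecreasing in $i$. Consider a block $a<i\le a+M$. Choose $i'\ge a+M$ with $\varphi_{i'}=\varphi^*_{a+M}$, and put $z=z_{i'}$. In this block, $\Phi_i(z)\le\varphi^*_{a+M}$ and $\varphi_i\ge\varphi^*_{a+1}$. Since $L\le1$, we obtain from (4) and (6) that
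$$D_i\le D(z,z_{i-1})-D(z,z_i)+\varphi^*_{a+M}-\varphi^*_{a+1}.$$
We sum over the block, use $D(z,z_a)\le8$, and then sum over the $M$ consecutive blocks. This gives
$$\sum_{i=1}^{\ell}D_i\le8M+2M=10M.\tag{7}$$

Next take $z=z_{i+1}$ in (6). The three-point identity and (4) yield
$$\begin{aligned}D(z_{i+1},z_{i-1})&=D_{i+1}+D_i+(\xi_{j_i}-\xi_{j_{i-1}})^T(z_{i+1}-z_i)\\&\le D_{i+1}+3D_i+\tfrac14\|z_{i+1}-z_i\|^2.\end{aligned}$$
Therefore
$$\tfrac14\|z_{i+1}-z_i\|^2\le\varphi_{i+1}-\varphi_i+D_{i+1}+2D_i.$$
Summing over $1\le i<\ell$ and using (7) and Lemma 3.1 (ii), we get $(M^2-1)\sigma^2\le8+120M$. Hence $M\le129/\sigma^2$. The value $M=\lfloor130/\sigma^2\rfloor$ is thus impossible, which proves the claim about paths.

(i) The forest has $w_0$ roots, depth at most $\ell_0$, and at most $b$ children at each vertex.

(ii) For an interval $J$ of null steps, let $\mathcal C(J)$ be the set of their parents, and put $E=b\ell_0$. We prove the following by induction on $u$. If the second bundle contains at most $u$ members of $\mathcal C(J)$ at every pass in $J$, then $|J|\le(1+E)^u-1$. For $u=0$ the interval is empty.

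Let $u\ge1$ and $J\ne\emptyset$. Follow the parents back from the last step of $J$ until a cut created before $J$ is reached. These parents form a set $S\subseteq\mathcal C(J)$ with $|S|\le\ell_0$. Discarded cuts never return, so the bundle contains a member of $S$ at every pass in $J$.

At most $E$ steps of $J$ have their parent in $S$, and the last step is one of them. Deleting these steps leaves at most $E$ intervals, whose parents lie in $\mathcal C(J)\setminus S$. Each of these intervals satisfies the hypothesis with $u-1$. Hence
$$|J|\le E(1+E)^{u-1}\le(1+E)^u-1.$$
Finally, take $u=w$ and note that $1+E\le(7/\sigma)^6$.

(iii) The function $\psi_j-H_2$ is now strongly convex with modulus $4/5$. It vanishes at the origin and is bounded below by $-2\|y\|+\frac25\|y\|^2\ge-\frac52$. Let $x_j$ be its minimizer. The minimum value increases from $j-1$ to $j$ by at least $\frac25\|x_j-x_{j-1}\|^2$, and $\psi_1(y_1)-H_2(y_1)\le0$. Therefore
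$$\sum_{j=2}^N\|x_j-x_{j-1}\|^2\le\tfrac{25}4,\qquad\|y_1-x_1\|\le\tfrac52.$$
For $j\ge2$ the cut $T_{j-1}$ is in the bundle at pass $j$, so
$$(\psi_j-H_2)(y_j)\le(\psi_j-\hat H^j_2)(y_j)\le(\psi_j-H_2)(x_j)+D(x_j,y_{j-1}).$$
Put $a_j=\|x_j-y_{j-1}\|$. Strong convexity and (4) give $\|y_j-x_j\|\le a_j/2$. Since $a_j\le\|x_j-x_{j-1}\|+\|x_{j-1}-y_{j-1}\|$, the vector $a=(a_2,\dots,a_N)$ satisfies $\|a\|\le\frac52+\frac52+\frac12\|a\|$. Thus $\|a\|\le10$. As $\sigma<\|y_j-y_{j-1}\|\le\frac32a_j$, we conclude that $(N-1)\sigma^2\le225$. □

The implementation in [12] uses $w=3$.

### 3.3 Kinks and directions of large curvature

We now allow $H_2$ to be nonsmooth, and to have arbitrary curvature along a subspace.

**A2:** There exist $\mu\in[0,1)$, a subspace $V$ of dimension $\nu$, and $(\mu/t)$-Lipschitz maps $G_1,\dots,G_P:\mathbb R^n\to\mathbb R^n$ such that, for every null step $j$, we have $\xi_j-G_a(y_j)\in V$ for some $a$.

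For example, $H_2$ may be a maximum of $P$ convex functions with $(\mu/t)$-Lipschitz gradients, plus any convex function of $\nu$ linear forms. In this case the gradient of an active piece must be used for the maximum. If the terms in (1) have this structure separately, then their values of $\mu$ and $\nu$ are added and their values of $P$ are multiplied.

Inequality (5) compares a trial point only with *later* ones, so we cannot add the two optimality conditions of a pair of steps in the usual way. The next lemma restores the symmetry on average. Two sets are *separated* in a linear order if one of them lies entirely before the other.

**Lemma 3.3.** *Let $\ell,h\ge1$ be integers, and let $\Omega$ be a set of $2^{\ell h}$ elements carrying $\ell$ linear orders. Let $X$ map $\Omega$ into a Euclidean ball of radius $R_0$ centred at zero. Then there are disjoint nonempty sets $U,U'\subset\Omega$, separated in every order, such that the means of $X$ over $U$ and $U'$ are at distance at most $2R_0/\sqrt h$.*

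*Proof.* A set of $2^\ell a$ elements has two subsets of $a$ elements that are separated in every order. To see this, first split the set into its lower and upper half in the first order. For each further order, compare the largest elements of the lower halves of the two current sets. Keep the lower half of the set for which this element is smaller, and the upper half of the other set.

Repeating this construction gives a binary tree of depth $h$ whose leaves are elements of $\Omega$. Assign to each vertex the mean of $X$ over the leaves below it. If the children of a vertex have means $X'$ and $X''$, then the vertex has mean $\bar X=(X'+X'')/2$, and
$$\max\{\|X'\|^2,\|X''\|^2\}\ge\|\bar X\|^2+\tfrac14\|X'-X''\|^2.$$
If $\|X'-X''\|>2R_0/\sqrt h$ held at every inner vertex, we could descend to a leaf with $\|X\|>R_0$. So this inequality fails at some vertex. Take for $U$ and $U'$ the sets of leaves below its two children. □

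**Theorem 3.4.** *Let **A1** and **A2** hold, and put*
$$\varepsilon=\frac{(1-\mu)\sigma}4,\qquad \ell=\Big\lceil\frac{\ln(8/\sigma)}{1-\mu}\Big\rceil,\qquad h=\Big\lceil\frac{1024\,\ell}{\varepsilon^2\sigma^2}\Big\rceil.$$
*Then every nonempty run has length*
$$N<2b^\ell\Big(w_0+(\ell+1)\,2^{\ell h}P^\ell\,(5/\varepsilon)^{\ell\nu}\Big).$$
*In particular, $N\le C(w_0+P^Ce^{C\nu})$, where $C$ depends only on $\rho$, $m_2$ and $\mu$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $V$. By the standard volume estimate, the unit ball of $V$ can be divided into at most $(5/\varepsilon)^\nu$ cells of diameter at most $\varepsilon$. Colour step $j$ by an index $a$ from **A2** and by the cell containing $\Pi\xi_j$. If $j$ and $j'$ have the same colour, then
$$\xi_j-\xi_{j'}=\Pi(\xi_j-\xi_{j'})+(I-\Pi)\big(G_a(y_j)-G_a(y_{j'})\big),$$
and hence
$$\|\xi_j-\xi_{j'}\|\le\mu\|y_j-y_{j'}\|+\varepsilon.\tag{8}$$

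Suppose that the asserted bound fails. At most $2w_0b^\ell$ null steps have depth at most $\ell$. Each of the others ends exactly one path $(j_0,\dots,j_\ell)$. A given step lies on at most $2b^\ell$ such paths, so each path meets at most $2(\ell+1)b^\ell$ paths, itself included. A greedy choice gives at least $2^{\ell h}P^\ell(5/\varepsilon)^{\ell\nu}$ pairwise disjoint paths. Among them there is a family $\Omega$ of $2^{\ell h}$ paths for which the colours of $j_0,\dots,j_{\ell-1}$ form the same sequence.

Put $\gamma_j=2\psi_j(y_j)-\xi_{\pi(j)}^Ty_j$. By Lemma 3.1 (i), $|\gamma_j|\le5/2$. For $j<j'$, take $z=y_{j'}$ in (5) and use $\psi_j\le\psi_{j'}$. After rearranging, we get
$$\begin{aligned}\|y_{j'}-y_j\|^2\le{}&(\xi_{\pi(j')}-\xi_{\pi(j)})^T(y_{j'}-y_j)\\&+\Big[\gamma_{j'}-\gamma_j+\xi_{\pi(j')}^Ty_j-\xi_{\pi(j)}^Ty_{j'}\Big].\end{aligned}\tag{9}$$

For each $i=1,\dots,\ell$, order $\Omega$ by the value of $j_i$. Assign to each path the vector
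$$X=(y_{j_i},\,\xi_{j_{i-1}},\,\gamma_{j_i})_{i=1}^{\ell},$$
whose norm is at most $4\sqrt\ell$. Lemma 3.3 gives separated families $U$ and $U'$ whose means differ by at most $8\sqrt{\ell/h}\le\varepsilon\sigma/4$. Draw paths $(j_i)\in U$ and $(j_i')\in U'$ uniformly and independently, and put
$$Y_i=\big(\mathbb E\|y_{j_i}-y_{j'_i}\|^2\big)^{1/2}.$$
The paths are disjoint, so $\sigma<Y_i\le4$ by Lemma 3.1.

Fix $i\ge1$. By separation, the same one of $j_i$ and $j_i'$ is always the smaller. We may therefore take expectations in (9) for this pair. Denote the means of the $i$-th block of $X$ over the earlier family by $(\bar y,\bar\xi,\bar\gamma)$, and over the later family by $(\bar y',\bar\xi',\bar\gamma')$. By independence, the bracket in (9) has expectation
$$\bar\gamma'-\bar\gamma+(\bar\xi'-\bar\xi)^T\bar y+\bar\xi^T(\bar y-\bar y')\le(1+2+1)\frac{\varepsilon\sigma}4=\varepsilon\sigma.$$
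The parents $j_{i-1}$ and $j'_{i-1}$ have the same colour. Thus (8) and the Cauchy–Schwarz inequality give
$$Y_i^2\le(\mu Y_{i-1}+\varepsilon)Y_i+\varepsilon\sigma.$$
Dividing by $Y_i>\sigma$, we obtain $Y_i\le\mu Y_{i-1}+2\varepsilon$. Consequently
$$Y_\ell\le4\mu^\ell+\frac{2\varepsilon}{1-\mu}\le\sigma,$$
which contradicts $Y_\ell>\sigma$. □

## 4 Worst-case problems

### 4.1 Sharpness of the threshold

Let all $q_i$ and $s_l$ be convex quadratic forms, so that $H_2(x)=\frac12x^TQx$. Affine terms are omitted because they cancel in $\hat H^j$. We denote by $\nu(a)$ the number of eigenvalues of $tQ$ greater than $a$, counted with multiplicity.

**Theorem 4.1.** *For every $\kappa>1$ there are $c,C_0,\nu_0>0$ with the following property. Let $t,\delta>0$, $m_2\in(0,1)$ and the convex quadratic forms $q_i,s_l$ be given, with $\nu(\kappa)\ge\nu_0$. Then there are convex $p_i$ and $r_l$ such that:*

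*(i) The objectives are convex and coercive, and all $g_l$ are negative on $\mathbb R^n$.*

*(ii) Algorithm 1, started with only the cuts at the origin and with $t_j\equiv t$, makes a run of length at least $e^{c\nu(\kappa)}$, whichever cuts are discarded in Step 3. This run satisfies **A1** with $\rho\le C_0t\|Q\|$.*

*Proof.* Put
$$\vartheta_0=1-\frac1\kappa,\qquad M=\Big\lceil\frac2{\vartheta_0^2}\Big\rceil,\qquad\varepsilon=\frac{\vartheta_0}{4M},\qquad\beta=\frac{5M}{\vartheta_0}.$$
Replace each function $F$ by $x\mapsto tF(\alpha x)/\alpha^2$, where $\alpha=\delta/\vartheta_0$. This replaces $Q$ by $tQ$, and allows us to assume that $t=1$ and $\delta=\vartheta_0$.

*The subspace.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q$, and fix corresponding orthonormal eigenvectors. Put $\nu'=\lfloor\nu(\kappa)/2\rfloor$ and $\lambda=\lambda_{\nu'}>\kappa$. For $i\le\nu'$, the plane spanned by the eigenvectors with indices $i$ and $\nu'+i$ contains a unit vector $x$ with $x^TQx=\lambda$. These vectors span a subspace $W$ of dimension $\nu'$ on which $x^TQx'=\lambda x^Tx'$. Put $\vartheta=1-1/\lambda\ge\vartheta_0$.

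*The points.* Choose in $W$ a unit vector $e$ and $M+1$ subspaces of dimension $d=\lfloor(\nu'-1)/(M+1)\rfloor$, all mutually orthogonal. Take a maximal subset of $\{\pm d^{-1/2}\}^d$ whose pairwise inner products lie in $[-\varepsilon,\varepsilon]$. By Hoeffding's inequality [4], one vector excludes at most a fraction $2\exp(-d\varepsilon^2/2)$ of the cube. The subset therefore has at least $\frac12\exp(d\varepsilon^2/2)$ elements. Write its size as $N+M$. Then $N\ge \exp(c\nu(\kappa))$ for suitable $c$ and $\nu_0$ depending only on $\kappa$.

Let $v_i$ be a copy of the $i$-th of these vectors in the subspace with number $i$ modulo $M+1$. For $1\le j\le N+1$, define
$$u_j=\frac{v_j+\dots+v_{j+M-1}}{\sqrt M},\qquad z_j=e+u_j,\qquad y_j=z_j-\frac{z_1}\lambda.$$
The product $u_i^Tu_j$ is within $\varepsilon$ of $\max\{0,1-|i-j|/M\}$, and equals this number if $|i-j|\le1$. Moreover,
$$\|z_j\|^2=2,\qquad y_1=\vartheta z_1,\qquad\delta\le\vartheta=e^Ty_j\le\|y_j\|<\sqrt8.$$

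*The affine pieces.* For $1\le j\le N$, let
$$E_j(x)=(Qy_j+y_1-y_{j+1})^T(x-y_{j+1}).$$
For $x\in W$ this equals $(\lambda z_j-z_{j+1})^T(x-y_{j+1})$. Hence $E_j(y_i)=(\lambda u_j-u_{j+1})^T(u_i-u_{j+1})$. This number differs from $\chi(i-j)-\chi(1)$ by at most $(\lambda+1)\varepsilon\le(\lambda-1)/(2M)$, with no error for $i=j$ or $i=j+1$. Here
$$\chi(a)=\begin{cases}(\lambda-1)(1-|a|/M)+1/M,&-M<a\le0,\\(\lambda-1)(1-a/M)-1/M,&1\le a\le M,\\0,&\text{otherwise.}\end{cases}$$
Since $M\vartheta\ge2$, we have $\chi(1)\ge(\lambda-1)/M$. It follows that $\chi(a)\le\chi(1)-(\lambda-1)/M$ for $a\ge2$, and that $\chi(a)\le\chi(0)-(\lambda-1)/M$ for $a<0$. Therefore
$$\begin{gathered}E_j(y_j)=\frac{\lambda+1}M,\qquad E_j(y_i)\le0\quad(i>j),\\ E_j(y_i)\le\frac{\lambda+1}M-\frac{\lambda-1}{2M}\quad(i\ne j).\end{gathered}\tag{10}$$
Using $(\lambda z_j-z_{j+1})^Tz_{j+1}=2\lambda\vartheta-\lambda/M$, we also find
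$$E_j(0)=\frac{E_j(y_1)}\lambda-\vartheta\Big(2\lambda\vartheta-\frac\lambda M\Big)\le\frac{\lambda+1/\lambda}M-2\lambda\vartheta^2\le-\frac{2\lambda}M.\tag{11}$$

*The problem.* Let $T_j$ be the cut of $H_2$ at $y_j$. Define
$$F_0(x)=-y_1^Tx,\qquad F_j=F_0+\beta E_j-T_j,\qquad f=\max\{F_0,F_1,\dots,F_N,\|\cdot\|-3\}.$$
We have $H_2(y_j)<4\lambda$, $|F_0(y_j)|<4$ and $T_i(y_i)-T_j(y_i)=\frac\lambda2\|u_i-u_j\|^2\le2\lambda$. For $i,j\in\{1,\dots,N\}$, relations (10) and (11) now give
$$\begin{aligned}F_i(y_i)-F_j(y_i)&\ge\tfrac52\lambda-2\lambda>0\quad(i\neq j),\\F_i(y_i)-F_0(y_i)&\ge5(\lambda+1)-4\lambda>4,\\F_j(0)&\le-10\lambda+4\lambda<0.\end{aligned}$$
Thus $f=F_0$ near the origin, $f=F_j$ near $y_j$, and $f(y_j)>0$.

Set $p_i=f+q_i$ for all $i$, and let each $r_l$ be a negative constant. Then (i) holds and $A_i=f+H_2$. The unique cut of $A_i$ is $F_0$ at the origin and $F_0+\beta E_j$ at $y_j$. Choose the constants $r_l$ so negative that $B_l\le F_0$ at all the points $y_j$. The cuts of $A_i$, $B_l$ and $H_2$ at $0,y_1,\dots,y_N$ have slopes of norm at most $12\beta\|Q\|$. This gives the bound on $\rho$.

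*The run.* The first trial point is $y_1$, the minimizer of $F_0+\frac12\|\cdot\|^2$. Suppose that null steps have been made at $y_1,\dots,y_j$, where $j<N$. Then
$$\hat H_1^{j+1}\ge F_0+\beta\max\{0,E_1,\dots,E_j\},$$
and by (10) both sides equal $F_0(y_{j+1})$ at $y_{j+1}$. Since $\beta\ge1$, we have for $1\le i\le j$
$$\begin{aligned}\hat H_1^{j+1}(x)-T_i(x)+\tfrac12\|x\|^2&\ge F_0(x)+E_i(x)-T_i(x)+\tfrac12\|x\|^2\\&=v^*+\tfrac12\|x-y_{i+1}\|^2.\end{aligned}\tag{12}$$
The identity holds for some constant $v^*$ because both sides have gradient $x-y_{i+1}$. Evaluating at $y_{i+1}$ gives
$$v^*=-\frac{\lambda-1}2\Big(\|z_{i+1}\|^2-\frac2{\lambda^2}\Big)+\frac\lambda2\|u_{i+1}-u_i\|^2=\frac\lambda M-(\lambda+1)\vartheta^2.$$
So $v^*$ does not depend on $i$, and $v^*<-\vartheta^2$.

We compare the cuts that may be in the second bundle. With the cut at the origin, which is zero, all values in (2) are at least $-\frac12\|y_1\|^2=-\vartheta^2>v^*$. With $T_i$ for $i<j$, all values exceed $v^*$, because $E_{i+1}(y_{i+1})>0$ makes (12) strict at $y_{i+1}$. With the newest cut $T_j$, the value $v^*$ is attained exactly at $y_{j+1}$.

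Hence $y_{j+1}$ is the unique global minimizer of (2). Each $y_j$ with $j\le N$ gives a null step, since $\|y_j\|\ge\delta$ and $H(y_j)=f(y_j)>0>m_2\hat H^j(y_j)$. □

The objectives in this construction coincide. They can be made different by replacing $f$ with $\max\{f,\tilde f_i\}$, where the $\tilde f_i$ are convex and smaller than $f$ at $0,y_1,\dots,y_N$.

We now combine the bounds. For given forms $q_i$ and $s_l$, let $N^*$ be the greatest length of a run that starts with only the cuts at the origin, has $t_j\equiv t$, and satisfies **A1** with a given $\rho$. The maximum is taken over all convex $p_i$ and $r_l$ for which the origin is feasible.

**Corollary 4.2.** *Let $0\le\mu<1<\kappa$, $t\|Q\|\le\Lambda$ and $\rho\ge C_0\Lambda$. Then*
$$c\,\nu(\kappa)-C\le\ln(1+N^*)\le C\big(1+\nu(\mu)\big),$$
*where $c>0$ and $C$ depend only on $\mu$, $\kappa$, $\rho$ and $m_2$.*

*Proof.* The lower bound follows from Theorem 4.1 if we take $C\ge c\nu_0$. For the upper bound, let $V$ be spanned by the eigenvectors of $tQ$ with eigenvalues above $\mu$. Apply Theorem 3.4 with $P=1$ and $G_1=(I-\Pi)Q$. □

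Consider a family of problems with these constants fixed and with no eigenvalue of $tQ$ in $(\mu,\kappa]$. Then $N^*$ is bounded exactly when $\nu(1)$ is bounded. It is polynomially bounded in $n$ exactly when $\nu(1)=O(\log n)$.

### 4.2 The proximity parameter and scaling

MDBDC has further parameters $r,c_2,c_3\in(0,1)$, $\theta>0$, $\eta\ge0$ and $R>1$. Its main iteration begins by computing
$$t_{\min}=\frac{r\theta}{2(\|h_1\|+\|h_{2,\max}\|)},$$
where $h_1\in\partial H_1(0)$ and $h_{2,\max}$ is the longest slope in the second bundle. The proximity parameter starts in $[t_{\min},Rt_{\min}]$. Each null step moves it a fraction $c_2$ or $c_3$ of the way towards $t_{\min}$, which is itself lowered if a longer slope of $H_2$ appears. Below, $t_{\min}$ denotes the initial value. The threshold persists under this rule.

**Proposition 4.3.** *Consider Algorithm 3 of [12], with no cuts removed from the first bundle.*

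*(i) If $\nabla H_2$ is $L$-Lipschitz and $t_{\min}L<1$, the number of null steps is bounded in terms of $t_{\min}L$, $t_{\min}K/\delta$, $w_0$, $m_2$, $c_2$, $c_3$ and $R$ only.*

*(ii) In Theorem 4.1, assume that $t\le1$, that $2t\eta\le\delta^2$, and that $r\theta/\delta$ is large enough in terms of $\kappa$ and $t\|Q\|$. After a suitable linear function is added to both $p_1$ and $q_1$, we have $t_{\min}=t$. Started with this proximity parameter, the algorithm makes the run of that theorem.*

*Proof.* (i) The update rule gives
$$t_j\le t_{\min}\big(1+R(1-\min\{c_2,c_3\})^{j-1}\big).$$
Apply Theorem 3.2 from the first pass at which $t_jL\le1$ and $t_j\le2t_{\min}$.

(ii) We use the units of the proof of Theorem 4.1. Adding $-\tau e^Tx$ to $p_1$ and $q_1$ adds it to all $A_i$, $B_l$ and $H_2$, so the models $\hat H^j$ do not change. Since $e^TQy_j=\lambda\vartheta\ge\vartheta_0$, we have $\|Qy_j-\tau e\|\le\tau$ for $\tau\ge\tau_0=4\|Q\|^2/\vartheta_0$. The slope at the origin then remains a longest one, and
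$$\frac{t_{\min}}t=\frac{r\theta}{\delta}\cdot\frac{\vartheta_0}{2(\|y_1+\tau e\|+\tau)}.$$
If $r\theta/\delta$ is large enough, this ratio equals $1$ for some $\tau\ge\tau_0$. The proximity parameter then stays constant.

It remains to check the additional tests of [12, Algorithm 3], in the original units. Its Step 1 does not cause an exit, since $\|\nabla f(0)\|\ge\delta/t\ge\delta$. Its Step 3 does not either, since the predicted decrease is at least $\delta^2/(2t)\ge\eta$. Its Step 5(a) is not used, since the trial points have norm at most $3\delta/\vartheta_0\le\theta$. □

These results show what a scaling has to control. Suppose that the objectives and constraints are multiplied by positive weights $\omega_i$ and $\omega_l'$, and that $\nabla q_i$ and $\nabla s_l$ have Lipschitz constants $L_i$ and $L_l'$. For fixed $\rho$, the condition
$$t\Big(\sum_i\omega_iL_i+\sum_l\omega_l'L_l'\Big)\le1$$
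guarantees a dimension-free bound. Theorem 4.1, applied to multiples of $\|x\|^2$, shows that the constant $1$ cannot be increased and that the sum cannot be replaced by a maximum.

Inactive constraints cannot be left out of the sum either. Convex objectives with $q_i=0$, together with one redundant constraint $-C-\frac L2\|x\|^2\le0$, already allow exponentially many null steps in $n$ for any fixed $tL>1$ and sufficiently large $\rho$. The scaling procedure of [12] uses only the initial values of the objectives and leaves the constraints unscaled, so it does not control this sum.

## 5 Conclusions

We have located the curvature at which the second bundle of MDBDC can become expensive, for a fixed ratio $\rho$ and a first bundle that is not reduced. For smooth $H_2$, the null steps of one main iteration admit a dimension-free bound when $tL\le1$, and the constant $1$ is the best possible. For quadratic components with a spectral gap around $1/t$, and for sufficiently large $\rho$, the logarithm of the worst-case number of null steps grows linearly with the number of eigenvalues above $1/t$.

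The dependence on $\rho$ has not been optimized, and the constants in Theorems 3.2 (i) and 3.4 are exponential in a power of $\rho$. We have not determined the effect of many eigenvalues at or near $1/t$ when others lie above it. The analysis also does not cover aggregation of the first bundle.
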